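# How often is a random polygon simple?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probability that $k$ independent uniform points of a planar convex body, joined in cyclic order, form a simple polygon is shown to be $(\kappa+o(1))^k/k!$. The constant $\kappa$ does not depend on the body, and $5/2<\kappa\le 16\pi^2/9<17.55$. It is also the growth rate of the expected number of polygonizations of uniform random points, for which earlier methods reach the bases 2 and 49.585. Up to the value of $\kappa$, this determines how far the propriety condition for the polygon prior of Pievatolo and Green can be relaxed. We also give a statistical obstruction to relaxing it. For an $n\times n$ image of a convex object and a penalty $\beta\ge0$ per vertex with $e^\beta=o(n/\log n)$, the posterior number of vertices is asymptotic to $\kappa e^{-\beta}n^2$, however small the noise.

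*Keywords and phrases:* Bayesian object restoration, crossing-free graphs, geometric probability, random simple polygons.

## 1 Introduction

A prior for the outline of an object is usually specified by a density, but its behaviour depends just as much on the underlying measure. Pievatolo and Green (1998) use Lebesgue measure on the simple polygons in a rectangle, with any number of vertices. They leave open whether it is finite. To obtain a proper prior they bound the volume of the simple $k$-gons by that of all closed $k$-gons, which calls for a heavy penalty on $k$.

In this article we find how far that estimate can be improved. In a region of unit area, $k!$ times the volume of the simple $k$-gons is the expected number of *polygonizations* of $k$ uniform points, that is, of simple polygons having exactly those vertices. We show that this number has a growth rate, which we bound from both sides.

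Polygonizations have mostly been counted in the worst case. Ajtai *et al.* (1982) proved that there are at most exponentially many, and their theorem already implies that the measure is finite. The base was reduced to 54.543 by Sharir *et al.* (2013) and to 49.585 by Gabrielsson *et al.* (2026). We know of no better published bound for uniform points. For crossing-free perfect matchings, Sharir and Welzl (2006) do have a bound specific to independent, identically distributed points, namely $O(9.24^k)$.

In the other direction, García *et al.* (2000) construct special sets with $\Omega(4.64^k)$ polygonizations. Damian *et al.* (2007) remark that they could find no exponential lower bound for random sets. Eppstein (2023) obtains exponential lower bounds from paths that peel the convex hull. His Lemma 25 gives $2^{k-o(k)}$ spanning paths between hull vertices of any set in general position. Convex position shows that this base 2 is optimal for arbitrary sets. Our lower bound starts from paths of the same kind and uses randomness to go beyond it.

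The closest classical problem is Sylvester's. Bárány (1999) proved that $k$ uniform points are in convex position with probability $(c+o(1))^k k^{-2k}$, where $c$ depends on the shape of the body. For simple polygons the dependence on shape disappears.

Section 2 states the results. Sections 3, 4 and 5 give the upper bound, the existence of the growth rate and the lower bound. Section 6 returns to the image model, and a short discussion follows. The estimates needed in Section 5 are proved in the Appendix.

## 2 The model and the results

For a convex body $K$ of area $|K|$ and $k\ge3$, put

$$V_k(K)=\frac1{2k}\,\mathrm{Leb}\{v\in K^k: v_1\ldots v_k\text{ is a simple polygon}\},\qquad Z_k(K)=\frac{k!\,V_k(K)}{|K|^k}.$$

Then $Z_k(K)\ge1$ is the expected number of polygonizations of $k$ independent uniform points of $K$. The points in their given order form a simple polygon with probability $2Z_k(K)/(k-1)!$. By affine invariance all rectangles give the same value, written $Z_k$. Throughout we discard null sets on which three vertices are collinear or two have the same abscissa.

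**Theorem 1.** *There is a constant $\kappa$ such that $Z_k(K)^{1/k}\to\kappa$ for every planar convex body $K$. It satisfies*

$$\frac52<3+4\log2-\frac{\pi^2}3+\frac{\log(5/3)}{27}\le\kappa\le\frac{16\pi^2}9 .$$

*For rectangles, $Z_k\le4(16\pi^2/9)^k$ for every $k\geq 3$.*

In the model of Pievatolo and Green, $D=[0.5,M+0.5]\times[0.5,N+0.5]$ and $C$ is the set of simple polygons in $D$. The base measure $\mu$ is Lebesgue measure on unlabelled polygons, so the $k$-gons have mass $V_k(D)$. The prior $\Pi$ has density proportional to

$$\exp\Big\{-\beta k^\gamma-\frac\alpha k\sum_{i=1}^k(\theta_i-\pi)^2\Big\},\qquad\alpha,\beta\ge0, \tag{1}$$

where the $\theta_i$ are the interior angles. Pixel $(i,j)$ takes one of two known greylevels according as the point $(i,j)$ is inside or outside the polygon. It is observed with independent $N(0,\sigma^2)$ noise. Pievatolo and Green prove propriety when $\beta>0$ and $\gamma>1$, or when $\gamma=1$ and $e^\beta>MN$.

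**Theorem 2.** *Fix $\alpha\ge0$.*

*(a) The mass $\mu(C)$ is finite, and $\log\mu(C)\sim\kappa MN$ as $MN\to\infty$. Hence (1) is proper for all $\beta\ge0$ and all $\gamma$. If $\exp(-\beta k^\gamma)$ is replaced by weights $w_k>0$, the prior is proper when $\limsup(w_k/k!)^{1/k}<1/(\kappa MN)$, and improper when the strict inequality is reversed.*

*(b) Let $\gamma=1$ and let $\beta\ge0$ vary with the image size. If $e^{-\beta}MN\to\infty$, then $k/(\kappa e^{-\beta}MN)\to1$ in prior probability.*

*(c) Suppose further that $M=N=n$, that $e^\beta=o(n/\log n)$, and that the rows of the true image contain $O(n)$ changes of greylevel in total. Then, for every $\varepsilon>0$, the expected posterior probability of $|k/(\kappa e^{-\beta}n^2)-1|>\varepsilon$ tends to zero, uniformly in $\sigma>0$.*

## 3 The upper bound

We give each polygon a code, and bound the volume of the polygons sharing a code. The combinatorial ingredients have precedents. Guibas and Yao (1980) order disjoint objects vertically, and Fournier and Montuno (1984) cut trapezoids as we do. Sharir and Welzl (2006) classify vertices by their left and right edges, and Wettstein (2017) counts trapezoidal diagrams. What is added here is the volume estimate of Lemma 2.

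Let $G$ be a crossing-free straight-line graph in the unit square, with $k$ vertices, none isolated, and $e$ edges. The *type* of a vertex records how many of its edges go left and how many go right. Its *floor* is the first edge met by the downward ray from it, or else the bottom of the square.

We draw the edges one at a time. A vertex is *discovered* once its floor is the bottom or a drawn edge. It is *live* if it is discovered and has an undrawn edge. The live vertices are listed from left to right.

**Lemma 1.** *Suppose that some edge is undrawn, and that no undrawn edge passes beneath a drawn one. Then there are consecutive live vertices $u,v$ such that $u$ has an undrawn edge to the right and $v$ has one to the left. For every such pair, $uv$ is an undrawn edge with no undrawn edge beneath it.*

*Proof.* By hypothesis, a vertex is discovered exactly when no undrawn edge passes beneath it. So the leftmost and rightmost endpoints of undrawn edges are live. Let $v$ be the first live vertex with an undrawn edge to the left, and $u$ its predecessor. This is a pair of the required kind.

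For any such pair, follow the lowest undrawn edge as the abscissa runs from that of $u$ to that of $v$. This edge can change only at a live vertex, so it does not change. At the start it is incident with $u$, and at the end with $v$. ∎

We always draw the edge given by the leftmost such pair, which preserves the hypothesis. Let $m_0$ be the number of vertices whose floor is the bottom, and $m_j$ the number whose floor is the $j$-th edge drawn. Label the vertices in order of discovery, from left to right within each batch. The *code* of $G$ consists of $m_0,\ldots,m_e$ and the $k$ types.

The code determines the labelled edges and the floor of each vertex. Indeed it determines the first live list, with the numbers of undrawn left and right edges at each vertex, and hence the pair $u,v$. To update the list, reduce those numbers, insert the next batch between $u$ and $v$, and delete exhausted vertices.

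Consider an edge, or the bottom side, with endpoint abscissae $x_0<x_{m+1}$. Suppose it is the floor of $m$ vertices, with abscissae $x_1<\dots<x_m$ and heights $h_1,\ldots,h_m$ above it. The broken line joining its endpoints through these vertices encloses with it an area

$$\frac12\sum_{i=1}^m h_i\,(x_{i+1}-x_{i-1}). \tag{2}$$

The sum of all these areas is the *floor area* of $G$. The *ceiling area* is the floor area of $G$ reflected upside down.

These two areas add up to at most 1. To see this, extend a vertical wall up and down from each vertex until it meets an edge or the boundary. This cuts the square into convex cells. Apart from the two outermost cells, each has exactly one vertex of $G$ at its left end and one at its right end. The part of the cell below the segment joining them is floor area, and the part above is ceiling area. In the outermost cells the two parts are non-overlapping triangles.

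Put $I_0=1$ and, with $x_0=0$ and $x_{m+1}=1$,

$$I_m=\int_{0<x_1<\dots<x_m<1}\ \prod_{i=1}^m\frac{dx_i}{x_{i+1}-x_{i-1}} .$$

The value is the same for any other endpoints $x_0<x_{m+1}$.

**Lemma 2.** *On $k$ independent uniform points of the square, the expected number of graphs with a given code and floor area at most $1/2$ is at most $\prod_jI_{m_j}$.*

*Proof.* The expected number is $k!$ times the volume of the configurations labelled in order of discovery. Fix the abscissae. The height $h_v$ is the ordinate of $v$ minus a linear function of earlier ordinates, so the map from ordinates to heights has Jacobian 1. Write $\omega_v$ for the factor $x_{i+1}-x_{i-1}$ that multiplies $h_v$ in (2). The heights lie in the simplex $\{h>0:\sum\omega_vh_v\le1\}$, of volume $1/(k!\prod\omega_v)$. Now integrate the abscissae one batch at a time, last batch first. Batch $j$ contributes $I_{m_j}$, wherever the endpoints of its floor lie. ∎

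The $I_m$ are moments of the Hilbert matrix, whose spectral theory is classical (Rosenblum, 1958). We evaluate their generating function directly.

**Lemma 3.** *Let $I(\tau)=\sum_mI_m\tau^m$. If $\pi\tau=\sin\varphi$ with $0\le\varphi<\pi/2$, then $\tau I(\tau)=\varphi/\pi+\varphi^2/\pi^2$.*

*Proof.* Let $\ell_0,\ldots,\ell_m$ be the gaps between the $x_i$. Let $J$ be the integral over $\sum \ell_i=1$ of the cyclic product $\prod_{i=0}^m(\ell_{i-1}+\ell_i)^{-1}$. Multiplying the integrand by $\ell_m+\ell_0$ gives $I_m$. The $m+1$ cyclic shifts of this factor add up to 2, so $I_m=2J/(m+1)$.

The cyclic product is homogeneous of degree $-(m+1)$, so we may normalise by $\ell_0=1$ instead. The substitution $\ell_i=e^{u_i}$ then shows that $J$ is the $(m+1)$-fold convolution of $1/\{2\cosh(u/2)\}$, evaluated at 0. That function has Fourier transform $\pi/\cosh\pi\omega$. Hence

$$\frac{d}{d\tau}\{\tau I(\tau)\}=\frac2\pi\int_0^\infty\frac{\pi\,d\omega}{\cosh\pi\omega-\sin\varphi}=\frac{\pi+2\varphi}{\pi\cos\varphi}.$$

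Integrate, using $\pi\,d\tau=\cos\varphi\,d\varphi$. ∎

Take a reflection-invariant family of graphs with $e$ edges and $r$ possible types. Either a graph or its reflection has floor area at most $1/2$, and $\sum m_j=k$. So the expected number of graphs in the family is at most

$$2\,r^k\,I(\tau)^{e+1}\,\tau^{-k}. \tag{3}$$

For polygons $r=3$ and $e=k$. At $\varphi=\pi/3$ we have $I(\tau)<2$ and $I(\tau)/\tau=16\pi^2/27$. This proves $Z_k\le4(16\pi^2/9)^k$.

For perfect matchings $r=2$ and $e=k/2$. Taking $\varphi=2\pi/5$ in (3) gives $O(8.99^k)$, which improves the bound of Sharir and Welzl in the case of uniform points in a square.

## 4 The growth constant

A point $q$ in general position outside the convex hull of a simple polygon sees the whole of some side. Indeed, send $q$ to infinity in the downward direction by a projective map, and apply Lemma 1 with no edges drawn. This fact lets us join polygons cheaply.

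**Lemma 4.** *Let $k,l\ge3$ and $n=k+l$. Suppose that a line cuts a convex body $K$ of unit area into parts $K_1,K_2$, each of area at least $1/n$. Then, for an absolute constant $c$,*

$$V_{n+2}(K)\ge n^{-c}\,V_k(K_1)\,V_l(K_2).$$

*Proof.* After an area-preserving affine map, $K$ has diameter at most an absolute constant $c_0$, and the line is $x=0$. By convexity, the chord on this line and the horizontal widths of both parts are at least $1/(c_0n)$. Shrink each $K_i$ by the factor $1-1/n$ towards a point of $K_i$ farthest from the line. This costs a bounded factor in volume, and puts both parts at distance at least $2\delta$ from the line, where $\delta=1/(2c_0n^2)$.

Let $B\subset K$ be a triangle with the chord as base and its apex at $x=\eta\le\delta$. Fix simple polygons $P_1,P_2$ in the shrunken parts. To almost every point of $B$ assign a side of $P_1$ and a side of $P_2$ that it sees wholly. By the Cauchy–Schwarz inequality, two independent uniform points $q,q'$ of $B$ receive the same two sides with probability at least $n^{-2}$.

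Their ordinates have density at most $2c_0n$. So they differ by less than $\zeta=1/(8c_0n^3)$ with probability at most $n^{-2}/2$. Exclude this event, and take $\eta=\delta\zeta/(3c_0)$.

Delete the two assigned sides. Match the two freed vertices of each $P_i$ to $q,q'$ in the way that has the smaller total length, so that these two segments do not cross. A new segment from $P_1$ can meet one from $P_2$ only in the strip $0\le x\le\eta$. All new slopes are at most $c_0/\delta$ in absolute value, so within the strip each segment stays within $\zeta/3$ of the ordinate of its endpoint $q$ or $q'$.

The result is therefore a simple polygon. It determines $P_1$, $P_2$ and $\{q,q'\}$, and the admissible pairs $\{q,q'\}$ have volume at least $|B|^2/(4n^2)=n^{-O(1)}$. ∎

Cutting a rectangle in the ratio $k:l$ gives $Z_{k+l+2}\ge(k+l)^{-O(1)}Z_kZ_l$. Thus $a_j=\log Z_{j-2}$ satisfies $a_{i+j}\ge a_i+a_j-O(\log(i+j))$ for $i,j\ge5$. For any such sequence $a_j/j$ has a limit (de Bruijn and Erdős, 1952). By Section 3 the limit is finite, and we call it $\log\kappa$.

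More generally, let $K$ be dissected by successive straight cuts into fixed convex pieces $K_1,\ldots,K_r$. Take $k_i=k|K_i|/|K|+O(1)$ with $\sum k_i+2(r-1)=k$. Repeated use of Lemma 4 and Stirling's formula give

$$Z_k(K)\ge k^{-O(1)}\prod_iZ_{k_i}(K_i). \tag{4}$$

Any $K$ has such a dissection in which rectangles make up all but an arbitrarily small part of the area. Since $Z\ge1$ on the other pieces, $\liminf Z_k(K)^{1/k}\ge\kappa$.

A convex polygon $K$ is one piece of such a dissection of a rectangle. Applying (4) to the rectangle, with the bound just proved for the other pieces, gives $\limsup Z_k(K)^{1/k}\le\kappa$. Finally, a general $K$ lies in a convex polygon $K'$ of nearly the same area, and $V_k(K)\le V_k(K')$. So the limit is $\kappa$ for every $K$.

## 5 The lower bound

We build a path with two choices at almost every step. We then insert further vertices in such a way that the original path can be recovered.

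Let $S$ be a Poisson process of unit intensity in a square of area $n$, with bottom corners $a$ and $b$. Start at $p_0=a$. At time $t$, let $Q_t$ be the convex hull of $p_t$, $b$ and the unvisited points. The point $p_t$ is a vertex of $Q_t$.

- If neither of its neighbours on $Q_t$ is $b$, the step is *free*, and a fair coin chooses one of them as $p_{t+1}$.
- Otherwise the step is *forced*, and $p_{t+1}$ is the neighbour other than $b$.

When $S$ is exhausted, the path ends with a segment to $b$. The *ear* at time $t$ is the triangle formed by $p_t$ and its two neighbours, and $A_t$ is its area. Given $Q_0,\ldots,Q_t$ and the coins, the points inside $Q_t$ still form a Poisson process.

Let $A^*=s_1s_2\Gamma$, where the factors are independent, $s_i$ has density $2s$ on $(0,1)$, and $\Gamma$ has density $xe^{-x}$ on $(0,\infty)$. The following is proved in the Appendix.

**Lemma 5.** *The expected number of forced steps is $o(n)$. For every bounded, continuous, increasing $f\ge0$,*

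$$\mathbb E\sum_{t\ \mathrm{free}}f(A_t)\ge n\,\mathbb Ef(A^*)-o(n).$$

Suppose that a free step goes to the neighbour $l$, the other neighbour being $r$. Rotate a ray about $l$ from $p_t$ towards $r$ until it meets an unvisited point, possibly $r$ itself. The part of the ear swept out is a triangle $\Delta_t$ with side $p_tl$. Given $A_t$, its area is the minimum of $A_t$ and a standard exponential variable.

We *decorate* the step by replacing the segment $p_tl$ with any simple path from $p_t$ to $l$ whose further vertices, if any, lie inside $\Delta_t$. Apart from its last point, this piece lies in $Q_t\setminus Q_{t+1}$. So the whole decorated path is simple.

The decorated path also determines the original one. Once $p_t$ is known, $Q_t$ is the convex hull of the vertices from $p_t$ onwards, and $p_{t+1}$ is the first later vertex that is a vertex of $Q_t$.

Let $T_i$ be the expected number of simple paths between two corners of a triangle that pass through all of $i$ uniform points. The decorations of step $t$ with $i$ vertices have volume $T_i|\Delta_t|^i/i!$. Sorting the points by angle about either corner gives such a path, so $T_i\ge1$. The two orders differ if one point lies in the triangle formed by another point and the two corners. For a given pair of points this has probability $2/3$, so $T_i\ge5/3$ for $i\ge2$. By Jensen's inequality, $F(x)=\sum T_ix^i/i!$ satisfies

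$$\log F(x)\ge x+\log(5/3)\Pr\{\mathrm{Poi}(x)\ge2\}. \tag{5}$$

Let $W_k$ be the volume of the simple paths from $a$ to $b$ with $k$ further vertices in the square. For given $S$, an undecorated path with $j$ free steps has probability $2^{-j}$. Since decorated paths are counted only once,

$$\sum_k2^{-k}W_k\ \ge\ e^n\,\mathbb E\Big[2^{-\#\{\text{forced steps}\}}\prod_{t\ \mathrm{free}}F(|\Delta_t|/2)\Big]. \tag{6}$$

To bound the left side, move $a$ anywhere in the unit square below and to its left, and $b$ anywhere in the unit square below and to its right. Carry the path along by the affine map that does this and fixes vertical vectors. Its Jacobian is at least 1. For $k\geq1$, closing the path gives a simple polygon whose leftmost and rightmost vertices are the moved corners. So $W_k\le V_{k+2}(R)$ for a rectangle $R$ of area $n+O(\sqrt n)$. The left side of (6) is therefore at most $\exp\{\kappa n/2+o(n)\}$.

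For the right side, (5) gives $\mathbb E\{\log F(|\Delta_t|/2)\mid A_t\}\ge f(A_t)$ at a free step, where

$$f(A)=\tfrac12(1-e^{-A})+\tfrac19\log(5/3)\Pr\{\mathrm{Poi}(3A/2)\ge2\}.$$

The second term comes from superposing Poisson processes of rates 1 and $1/2$ on $[0,A]$. There must be at least two points, and the first two must come from the slower process. Jensen's inequality in (6), together with Lemma 5, now yields

$$\kappa\ge2+2\,\mathbb Ef(A^*).$$

The product $U=s_1s_2$ has density $-4u\log u$, so

$$\mathbb Ee^{-A^*}=\int_0^1\frac{-4u\log u}{(1+u)^2}\,du=\frac{\pi^2}3-4\log2 .$$

Also

$$\Pr\{\mathrm{Poi}(3A^*/2)\ge2\}\ge\Pr(U\ge\tfrac13)\Pr\{\mathrm{Poi}(\Gamma/2)\ge2\}=\frac{8-2\log3}9\cdot\frac7{27}>\frac16 .$$

Hence $\kappa\ge3+4\log2-\pi^2/3+\log(5/3)/27=2.5016\ldots$, which completes the proof of Theorem 1.

## 6 Application to the polygon prior

We now prove Theorem 2. The angle term changes (1) by a factor between $e^{-\alpha\pi^2}$ and 1, so it can be ignored. Put $\Xi(x)=\sum_kZ_kx^k/k!$. For each small $\delta>0$, $Z_k$ lies between constant multiples of $(\kappa-\delta)^k$ and $(\kappa+\delta)^k$. Chernoff's bound for the Poisson distribution therefore gives, as $x\to\infty$,

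$$\log\Xi(x)\sim\kappa x,\qquad\sum_{|k-\kappa x|>\varepsilon\kappa x}\frac{Z_kx^k}{k!}\le e^{-c_\varepsilon x}\,\Xi(x), \tag{7}$$

with $c_\varepsilon>0$. Since $\mu(C)=\Xi(MN)$, part (a) follows from (7) and the root test. Part (b) is (7) with $x=\lambda MN$, where $\lambda=e^{-\beta}$.

For (c), let $C^*$ be the set of polygons that classify every pixel correctly. The likelihood ratio against the true image equals 1 on $C^*$, and has expectation 1 for every polygon. So the expected posterior probability of any set $B$ is at most $\Pi(B)/\Pi(C^*)$. By (7), it suffices to prove

$$\Pi(C^*)\ge\exp\{-o(\lambda n^2)\}. \tag{8}$$

Fix $0<\eta<1/10$, and form a comb from the following rectangles:

- a spine $[0.6,0.7]\times[1+\eta,n+2\eta]$;
- for each row $j$, a tooth $[0.7,n+0.4]\times[j+\eta,j+2\eta]$;
- for each maximal run $i_1,\ldots,i_2$ of object pixels in row $j$, a tab $[i_1-\eta,i_2+\eta]\times[j-\eta,j+\eta]$.

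The outline of the comb belongs to $C^*$ and has $O(n)$ vertices. It stays in $C^*$ when each vertex moves by at most $\eta/10$.

For each $j<n$, choose a simple polygon with at most $n^2$ vertices in the corridor $[1,n]\times[j+4\eta,j+1-2\eta]$. Join it to the top side of tooth $j$ as in Lemma 4, using two new vertices near the segment $[1,n]\times\{j+3\eta\}$. The whole top side is visible from there, so the admissible pairs again have volume $n^{-O(1)}$. The change takes place strictly between two rows of pixel centres, so no pixel changes side.

All the ingredients can be recovered from the result. Since $1/n\le\lambda\le1$ for large $n$, and $\lambda n/\log n\to\infty$, (7) gives

$$\int_{C^*}\lambda^k\,d\mu\ge e^{-O(n\log n)}\,\Xi\{\lambda(n-1)(1-6\eta)\}^{n-1}=\exp\{\kappa\lambda n^2(1-6\eta-o(1))\}.$$

Dividing by $\Xi(\lambda n^2)$ and letting $\eta\to0$ proves (8). ∎

## 7 Discussion

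Simplicity alone supplies a factor $1/k!$ up to exponential terms, so the polygon prior needs no vertex penalty to be proper. The penalty is needed for a different reason. Pievatolo and Green saw the number of vertices explode under weak penalties, and attributed this to the polygon following individual bright pixels. At $\gamma=1$, Theorem 2(c) gives a mechanism that needs no noise. By affine invariance, the thin corridors between pixel rows hold as many polygons, to leading exponential order, as the whole window. We have not determined what happens for $e^\beta$ between $n/\log n$ and $n^2$.

The value of $\kappa$ also remains open, and we expect neither bound to be sharp. The upper bound holds for typical point sets by Markov's inequality, whereas the lower bound is proved only for the expectation.

## Appendix

We prove Lemma 5. Fix $\varepsilon>0$ and consider times $1\le t\le(1-\varepsilon)n$. The other steps number at most $\varepsilon n+o(n)$ in expectation, so we may let $\varepsilon\to0$ at the end. All estimates are uniform in $t$, and quantities attached to a step are set to zero once $S$ is exhausted.

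### Exploration by rays

The walk can be run without revealing $Q_t$. Let $K_0$ be the square. At time $t$ the point $p_t$ lies on the boundary of a convex region $K_t$ containing $b$ and the unvisited points. Toss the coin, and rotate a ray about $p_t$ into $K_t$ from the chosen side until it meets an unvisited point or $b$. If it meets $b$, do the same from the other side. This finds $p_{t+1}$, and $K_{t+1}$ is the part of $K_t$ not swept.

Given this coarser history, the unvisited points form a Poisson process in $K_t$. With probability tending to 1 there are at least $\varepsilon n/2$ of them, so $|K_t|\to\infty$ in probability.

Let $E$ be the area of the wedge whose sweep found $p_t$. There were two sides to sweep from, so while the walk is running $\Pr(E\le x)\le2x$. The final chord of this wedge is a side of $K_t$. The point $p_t$ lies a fraction $s$ along it, where $s$ has density $2s$.

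Choose area-preserving affine coordinates in which this chord has length 1 and lies on $y=0$, with $K_t$ above it. The union of $K_t$ and the wedge is convex. By the Brunn–Minkowski inequality, the square root of its area below height $y$ is concave for $y\geq0$. At $y=0$ this area equals $E$ and has derivative 1. Therefore

$$|K_t\cap\{\text{height}\le y\}|\le y+y^2/(4E). \tag{9}$$

Let $E_1,E_2$ be the areas that rays about $p_t$ would sweep from the two sides before meeting an unvisited point, ignoring $b$. Then $\Pr(E_i>x)\le e^{-x}$.

### Ears are not too large

A neighbour of $p_t$ on $Q_t$ forms a triangle with $p_t$ and the corresponding end of the chord. This triangle lies in the wedge of area $E_i$. So both neighbours have height at most $2\max(E_1,E_2)/\min(s,1-s)$. By (9) and a union bound, there are absolute constants $c,c'>0$ with

$$\Pr(A_t>x)\le c'x^{-c}. \tag{10}$$

Let $X_t$ be the number of vertices of $Q_{t+1}$ that are not vertices of $Q_t$. They lie in the ear. Taking the two sides of the ear at $p_t$ as axes, they are coordinatewise minimal among the Poisson points there. Complete the ear to a parallelogram with independent Poisson points. Then $X_t$ is at most the number of records in a random permutation of length $\mathrm{Poi}(2A_t)$. Hence $\mathbb E(X_t^2\mid A_t)=O(\log^2(2+A_t))$, and (10) gives

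$$\mathbb E(X_t+1)^2=O(1). \tag{11}$$

### Forced steps are rare

Let $L_t$ and $R_t$ count the vertices of $Q_t$ strictly between $p_t$ and $b$ on the two sides. Put $h_t=L_t+R_t$ and $d_t=L_t-R_t$. A step reduces the count on the chosen side by 1 and increases the other by $X_t$.

We first show that $\Pr(h_t\le H)\to0$ for every fixed $H$ and $\varepsilon$. For $H=0$ this says that $S$ is not yet exhausted. An ear of area at most $x$ is empty with probability at least $e^{-x}$, so for $H\ge1$

$$\Pr(h_t\le H)\le\Pr(A_t>x)+e^x\Pr(h_{t+1}\le H-1).$$

The claim follows by induction on $H$ and (10), letting first $n$ and then $x$ tend to infinity.

Now take $\psi(d)=(H^2+d^2)^{1/2}$. Then $\psi''\le1/H$, and $|\psi'(d)|\ge2^{-1/2}$ for $|d|\ge H$. At a free step $d_t$ changes by $\pm(X_t+1)$, with a fair sign independent of $X_t$. At a forced step $|d_t|=h_t$, and the change has size $X_t+1$ and sign opposite to that of $d_t$. Taylor's theorem and (11) give

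$$\mathbb E\psi(d_{t+1})-\mathbb E\psi(d_t)\le O(1/H)-2^{-1/2}\Pr(t\text{ is forced},\ h_t\ge H).$$

We sum over $t$, using $\psi\ge0$ and $\mathbb E\psi(d_1)\le H+O(\log n)$. The latter follows from the same count of records, applied to the first ear and the corners of the square. The expected number of forced steps in our range is thus $O(n/H)+o(n)$. As $H$ is arbitrary, the first assertion of Lemma 5 follows.

### Ears are not too small

Fix $\delta>0$ and a large $\Lambda$. Condition on a history of the exploration with $E\ge\delta$, $\delta\le s\le1-\delta$ and $|K_t|$ large. The histories excluded have probability $O(\delta)+o(1)$. By (9), the greatest height $Y$ in $K_t$ tends to infinity. Put the origin at $p_t$ and shear so that $(0,Y)\in K_t$.

On side $i$ of the vertical axis, let the ray of absolute slope $\xi$ leave $K_t$ at horizontal distance $\rho_i(\xi)$. Each side has area at least $\delta Y/2>\Lambda$. So on $[0,\Lambda]^2$ the pair $(E_1,E_2)$ has density $e^{-E_1-E_2}$. If $\xi_1,\xi_2$ are the slopes at which the two rays stop, then $dE_i=\frac12\rho_i^2\,d\xi_i$.

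The two points found lie at independent fractions $s_1,s_2$ along their chords, each with density $2s$ and independent of the slopes. At a free step they are the neighbours of $p_t$, so

$$A_t=s_1s_2B,\qquad B=\tfrac12\rho_1(\xi_1)\,\rho_2(\xi_2)\,(\xi_1+\xi_2).$$

As long as the area swept is at most $\Lambda$, each $\rho_i$ is almost increasing. Indeed, for $\xi<\xi'$, the segment from the exit point of slope $\xi$ to $(0,Y)$ lies in $K_t$. The ray of slope $\xi'$ meets it at height at most $2\Lambda/\delta$. Hence

$$\rho_i(\xi')\ge\{1-2\Lambda/(\delta Y)\}\,\rho_i(\xi). \tag{12}$$

Fix $x>0$, and let $\Omega$ be the set of $(E_1,E_2)\in[0,\Lambda]^2$ for which $B\le x$. Write $(\xi_1,\xi_2)=(uw,(1-u)w)$. For each $u$, let $w^*(u)$ be the supremum of the values of $w$ occurring in $\Omega$. By (12), $\rho_1\rho_2\le(1+o(1))\,2x/w^*(u)$ whenever $w<w^*(u)$. Therefore

$$|\Omega|\le\int_0^1\!\int_0^{w^*(u)}\tfrac14\rho_1^2\rho_2^2\,w\,dw\,du\le(1+o(1))\,\frac{x^2}2 .$$

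Among subsets of the quadrant with area $x^2/2$, the density $e^{-E_1-E_2}$ gives most mass to $\{E_1+E_2\le x\}$. It follows that

$$\Pr(B\le x)\le\Pr(\Gamma\le x)+2e^{-\Lambda}+o(1).$$

Let $n\to\infty$, and then $\Lambda\to\infty$ and $\delta\to0$. We obtain

$$\mathbb E\{f(A_t);\ t\text{ is free}\}\ge\mathbb Ef(A^*)-\sup f\cdot\Pr(t\text{ is forced})-o(1).$$

Summing over $t$ and using the first assertion completes the proof of Lemma 5. ∎

## References

Ajtai, M., Chvátal, V., Newborn, M.M. and Szemerédi, E. (1982) Crossing-free subgraphs. *North-Holland Math. Stud.*, **60**, 9-12.

Bárány, I. (1999) Sylvester's question: the probability that $n$ points are in convex position. *Ann. Probab.*, **27**, 2020-2034.

de Bruijn, N.G. and Erdős, P. (1952) Some linear and some quadratic recursion formulas, II. *Indag. Math.*, **14**, 152-163.

Damian, M., Flatland, R., O'Rourke, J. and Ramaswami, S. (2007) Connecting polygonizations via stretches and twangs. arXiv:0709.1942.

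Eppstein, D. (2023) Non-crossing Hamiltonian paths and cycles in output-polynomial time. arXiv:2303.00147.

Fournier, A. and Montuno, D.Y. (1984) Triangulating simple polygons and equivalent problems. *ACM Trans. Graphics*, **3**, 153-174.

Gabrielsson, R., Sheffer, A. and Soberón, P. (2026) Constrained Delaunay charging schemes for plane graphs. arXiv:2612.43708.

García, A., Noy, M. and Tejel, J. (2000) Lower bounds on the number of crossing-free subgraphs of $K_N$. *Comput. Geom.*, **16**, 211-221.

Guibas, L.J. and Yao, F.F. (1980) On translating a set of rectangles. *Proc. 12th ACM Symp. Theory of Computing*, 154-160.

Pievatolo, A. and Green, P.J. (1998) Boundary detection through dynamic polygons. *J. R. Statist. Soc.* B, **60**, 609-626.

Rosenblum, M. (1958) On the Hilbert matrix, II. *Proc. Amer. Math. Soc.*, **9**, 581-585.

Sharir, M., Sheffer, A. and Welzl, E. (2013) Counting plane graphs: perfect matchings, spanning cycles, and Kasteleyn's technique. *J. Combin. Theory* A, **120**, 777-794.

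Sharir, M. and Welzl, E. (2006) On the number of crossing-free matchings, cycles, and partitions. *SIAM J. Comput.*, **36**, 695-720.

Wettstein, M. (2017) Trapezoidal diagrams, upward triangulations, and prime Catalan numbers. *Discrete Comput. Geom.*, **58**, 505-525.
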